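\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\renewcommand{\u}{\bm{u}}
\newcommand{\p}{\bm{p}}
\newcommand{\W}{\bm{W}}
\renewcommand{\H}{\bm{H}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\zero}{\bm{0}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}

\title{A short convergence proof for majorization-minimization Bregman proximal gradient algorithms}
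\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takahashi, Tanaka, and Ikeda introduced a majorization-minimization Bregman proximal gradient algorithm (MMBPG) and its extrapolated version (MMBPGe). Their main result is global convergence under the Kurdyka--\L{}ojasiewicz property.
We give one short, self-contained proof for both algorithms.
A single inequality between function values yields both stationarity and a telescoping bound on each step.
The proof uses no subgradient estimate at the iterates, no analysis of the limit set, and no second-order assumption.
The original theorems are false as printed: their proof uses conditions on the step-sizes, the accumulation points, and the gradient that the statements omit.
We prove them with these conditions restored and others removed, and we show that none of the restored conditions can be dropped for MMBPG.
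For nonnegative matrix factorization, whether the iterates converge when all accumulation points have zero entries is not settled here.
\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) approximates a data matrix $\X\in\R_+^{m\times n}$ by a product of factors $\W\in\R_+^{m\times r}$ and $\H\in\R_+^{r\times n}$.
With the Kullback--Leibler loss and a regularizer, it is called KL-NMF and is an instance of
\begin{align}
\min_{\x\in\cl C}\quad\Psi(\x):=f(\x)+g(\x),\label{prob}
\end{align}
where $C\subset\R^d$ is nonempty, open, and convex, and $f$ is smooth on $C$.
Takahashi, Tanaka, and Ikeda~\cite{TTI} approach~\eqref{prob} by applying the Bregman proximal gradient step of Bolte \textit{et al.}~\cite{BSTV} to a majorant of $f$, in the spirit of Lee and Seung~\cite{LS}.
Their main result~\cite[Theorems 3.4 and 3.7]{TTI} makes two claims about the resulting algorithms, MMBPG and MMBPGe.
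Accumulation points are stationary, and under the Kurdyka--\L{}ojasiewicz property the iterates have finite length.

The usual proof of such a result follows Attouch \textit{et al.}~\cite{ABS}.
One verifies sufficient decrease, a subgradient bound at each iterate, and a continuity condition, and then proves or cites an abstract convergence theorem.
The most condensed version of that theorem known to us is due to Lewis and Tian~\cite{LT}, and concerns methods that decrease the objective.
Mukkamala and Ochs~\cite{MO} recently used the same three conditions for variable Bregman kernels.
With extrapolation, the conditions are verified again for a potential function on a product space, which leads to an assumption on the second-order subdifferential of the kernel~\cite{TFT,TTI,Zhang}.

We replace the subgradient bound and the continuity condition by one inequality between function values (Lemma~\ref{lem}).
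Its limit says that an accumulation point is stationary.
Evaluated at a proximal point of $\Psi$, it bounds the current step by the decrease of a bounded quantity (Theorem~\ref{thm}).
Apart from the initial descent estimate, the argument is the same with and without extrapolation.

Several ingredients come from earlier work.
Drusvyatskiy \textit{et al.}~\cite{DIL} showed that a short model-based step certifies a nearby, nearly stationary point.
Kurdyka--\L{}ojasiewicz analyses with auxiliary points or approximate subgradients appear in~\cite{BOPR,XLP}.
Our descent estimates are those of~\cite{TTI}, reproved here, and the extrapolated one rests on the three-point inequality of~\cite{CT}.
The square-root term in our length bound is analogous to the exponent calculus of Li and Pong~\cite{LP}, and the final trapping argument is classical~\cite{AMA,ABS}.
Our contribution is their arrangement around one inequality, together with the counterexamples.

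The theorems of~\cite{TTI} cannot be proved exactly as printed, because they are false.
The proof given there uses three conditions that the statements omit:
\begin{itemize}
\item[(a)] the step-size inequalities hold uniformly in $k$;
\item[(b)] the accumulation point lies in $C$, where the gradient of the kernel is locally Lipschitz;
\item[(c)] for finite length, $\nabla f$ itself is locally Lipschitz.
\end{itemize}
We restore these conditions and add no others.
The same three are present in~\cite[Theorem 3.9]{MO}.

Section~\ref{sec:pre} recalls the definitions, and Section~\ref{sec:main} contains the whole proof.
Section~\ref{sec:nmf} applies it to KL-NMF.
Section~\ref{sec:ex} gives the counterexamples concerning (a)--(c), and Section~\ref{sec:con} records what is left open.

\paragraph*{Notation}
We set $\Psi=+\infty$ outside $\cl C$.
The regular subdifferential $\hat\partial F(\x)$ at $\x\in\dom F$ consists of all $\bm\xi$ with $F(\u)\ge F(\x)+\langle\bm\xi,\u-\x\rangle+o(\|\u-\x\|)$.
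It is contained in the limiting subdifferential $\partial F(\x)$.
A point $\x$ is \emph{stationary} if $\zero\in\partial\Psi(\x)$.

\section{Preliminaries}\label{sec:pre}
\subsection{Bregman Distances}
For $h$ differentiable on $C$, write
\[
D_h(\x,\y):=h(\x)-h(\y)-\langle\nabla h(\y),\x-\y\rangle .
\]
If $h$ is $\sigma$-strongly convex, then $D_h(\x,\y)\ge\frac\sigma2\|\x-\y\|^2$.
If $\nabla h$ is $K$-Lipschitz on a ball, then $|D_h(\x,\y)|\le\frac K2\|\x-\y\|^2$ on that ball.

\subsection{Smooth Adaptable Property}
A pair $(h,\phi)$ of $\mathcal C^1$ functions on $C$ is \emph{$L$-smooth adaptable} ($L$-smad)~\cite{BSTV} if both functions $L\phi\pm h$ are convex.
Their gradient inequalities give $|D_h|\le LD_\phi$ on $C\times C$.

\subsection{Kurdyka--\L{}ojasiewicz Property}
\begin{definition}[\cite{ABS}]
A function $F$ has the \emph{Kurdyka--\L{}ojasiewicz property} at $\bar\x\in\dom\partial F$ if there are a neighborhood $U$ of $\bar\x$, a number $\eta>0$, and a continuous concave function $\psi:[0,\eta)\to\R_+$ such that
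\begin{align}
\psi'(F(\u)-F(\bar\x))\,\|\bm\xi\|\ge1\label{kl}
\end{align}
whenever $\u\in U$, $0<F(\u)-F(\bar\x)<\eta$, and $\bm\xi\in\partial F(\u)$.
Here $\psi(0)=0$, and $\psi$ is $\mathcal C^1$ on $(0,\eta)$ with $\psi'>0$.
If this holds at every $\bar\x\in\dom\partial F$, then $F$ is a \emph{Kurdyka--\L{}ojasiewicz function}.
\end{definition}
The property is automatic where $\zero\notin\partial F(\bar\x)$.
It holds for every subanalytic function that has a closed domain and is continuous on it~\cite[Theorem 3.1]{BDL}.
Being local, it therefore holds wherever $F$ is an analytic function plus the indicator function of a polyhedron.
These facts are used only in Sections~\ref{sec:nmf} and~\ref{sec:ex}.

\section{Proposed Proof: Convergence of MMBPG and MMBPGe}\label{sec:main}
\subsection{Algorithms and Assumptions}
Let $\x^{-1}=\x^0\in C$, let $\lambda_k>0$ be step-sizes, and put $\mu_k:=1/\lambda_k$.
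Given a kernel $\phi$ and an auxiliary function $\hat f_k$, both algorithms choose $\x^{k+1}$ as a minimizer over $\cl C$ of
\[
Q_k(\u):=\hat f_k(\y^k)+\langle\nabla\hat f_k(\y^k),\u-\y^k\rangle+g(\u)+\mu_kD_\phi(\u,\y^k).
\]
MMBPG takes $\y^k=\x^k$.
MMBPGe has a parameter $\rho\in(0,1]$, starts from $\theta_{-1}=\theta_0=1$, and tries
\[
\y^k=\x^k+\beta_k(\x^k-\x^{k-1}),\qquad
\beta_k=\frac{\theta_{k-1}-1}{\theta_k},\qquad
\theta_k=\frac{1+\sqrt{1+4\theta_{k-1}^2}}2 .
\]
It restarts with $\y^k=\x^k$ and $\theta_k=1$ if the trial point violates
\begin{align}
\y^k\in C,\qquad D_\phi(\x^k,\y^k)\le\rho D_\phi(\x^{k-1},\x^k).\label{restart}
\end{align}
In this section we use only~\eqref{restart} and $\|\y^k-\x^k\|\le\|\x^k-\x^{k-1}\|$.

Every item of our first assumption is among the hypotheses of~\cite{TTI}.
\begin{assumption}\label{as:set}\quad
\begin{enumerate}
\item On $C$, the kernel $\phi$ is $\sigma$-strongly convex and $\mathcal C^1$, and $\nabla\phi$ is Lipschitz on compact sets.
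\item Both $f$ and $g$ are proper and lower semicontinuous, $f$ is $\mathcal C^1$ on $C$, $\dom g$ meets $C$, and $\inf\Psi>-\infty$.
\item The pair $(\hat f_k,\phi)$ is $L_k$-smad, $f\le\hat f_k$ on $C$, and $f$ and $\hat f_k$ have the same value and gradient at $\x^k$.
\item All iterates lie in $C$. For MMBPGe, $g$ is convex.
\end{enumerate}
\end{assumption}
\begin{assumption}\label{as:step}
There are $b,c>0$, and for MMBPGe also $M>0$, such that for all $k$ we have $0<L_k<\mu_k\le b$ and
\[
L_k+c\le\mu_k\quad\text{(MMBPG)},\qquad
\rho(\mu_k+L_k)\le M\le\mu_k-2c\quad\text{(MMBPGe)}.
\]
\end{assumption}
This is condition (a).
For MMBPG, both uniform bounds are invoked in the proof of~\cite[Theorem 3.4]{TTI}.
For MMBPGe, the assumption follows from the printed conditions $0<\lambda_kL_k<1$ and $\rho(1+\lambda_kL_k)<\lambda_kM<1$ as soon as $\sup_k\lambda_kM<1$, for instance for a constant step-size.

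\subsection{An Inequality between Function Values}
Let $M':=0$ for MMBPG and $M':=M+c$ for MMBPGe.
For $k\ge1$, define the finite numbers
\[
E_k:=\Psi(\x^k)+M'D_\phi(\x^{k-1},\x^k),\qquad\Delta_k:=E_k-E_{k+1}.
\]

\begin{lemma}\label{lem}
Under Assumptions~\ref{as:set} and~\ref{as:step},
\begin{align}
\Delta_k\ge\frac{c\sigma}2\left(\|\x^{k+1}-\x^k\|^2+\|\y^k-\x^k\|^2\right).\label{descent}
\end{align}
Hence $E_k$ decreases to a finite limit $E_*$, and $\Delta_k\to0$.
Moreover, let $B\subset C$ be a closed ball with center $\bar\x$ and radius $2\delta$.
There is $A>0$ such that, for all large $k$ with $\|\x^k-\bar\x\|\le\delta$,
\begin{align}
E_k\le\Psi(\u)-D_f(\u,\x^k)+A\left(\|\u-\x^k\|^2+\Delta_k\right)\qquad\text{for all }\u\in B.\label{key}
\end{align}
\end{lemma}
\begin{proof}
Since $|D_{\hat f_k}|\le L_kD_\phi$ and $f\le\hat f_k$, every $\u\in C$ satisfies
\begin{align}
\Psi(\u)+(\mu_k-L_k)D_\phi(\u,\y^k)\le Q_k(\u)\le\hat f_k(\u)+g(\u)+(\mu_k+L_k)D_\phi(\u,\y^k).\label{sandwich}
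\end{align}
For MMBPG, this gives $\Psi(\x^{k+1})+cD_\phi(\x^{k+1},\x^k)\le Q_k(\x^{k+1})\le Q_k(\x^k)=\Psi(\x^k)$, and~\eqref{descent} follows.

For MMBPGe, the function $Q_k-\mu_kD_\phi(\cdot,\x^{k+1})$ is convex on $C$, being $g$ plus an affine function.
It has the regular subgradient $\zero$ at $\x^{k+1}$, because $Q_k$ is minimal there and the subtracted term has zero gradient.
So it is minimal at $\x^{k+1}$, and $Q_k(\x^{k+1})+\mu_kD_\phi(\x^k,\x^{k+1})\le Q_k(\x^k)$.
By~\eqref{sandwich} and~\eqref{restart},
\[
\Psi(\x^{k+1})+(M+2c)D_\phi(\x^k,\x^{k+1})\le\Psi(\x^k)+MD_\phi(\x^{k-1},\x^k).
\]
That is, $\Delta_k\ge cD_\phi(\x^k,\x^{k+1})+cD_\phi(\x^{k-1},\x^k)$, which implies~\eqref{descent}.

To prove~\eqref{key}, note that $\hat f_k(\u)-f(\u)=D_{\hat f_k}(\u,\x^k)-D_f(\u,\x^k)$.
Thus~\eqref{sandwich} gives
\[
\Psi(\x^{k+1})\le Q_k(\x^{k+1})\le Q_k(\u)\le\Psi(\u)-D_f(\u,\x^k)+bD_\phi(\u,\x^k)+2bD_\phi(\u,\y^k).
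\]
Add the identity $E_k-\Psi(\x^{k+1})=\Delta_k+M'D_\phi(\x^k,\x^{k+1})$.
By~\eqref{descent}, the points $\x^{k+1}$ and $\y^k$ are within $O(\sqrt{\Delta_k})$ of $\x^k$, so they lie in $B$ for the indices considered.
As $\nabla\phi$ is Lipschitz on $B$, each of the three $D_\phi$ terms is at most a constant times $\|\u-\x^k\|^2+\Delta_k$.
\end{proof}

\subsection{Global Convergence}
For MMBPGe, the Kurdyka--\L{}ojasiewicz property is imposed in~\cite{TTI} on the potential function $\Phi_M(\x,\y):=\Psi(\x)+MD_\phi(\y,\x)$.
We allow it to hold for either $\Psi$ or $\Phi_M$.

\begin{theorem}[Convergence of MMBPG and MMBPGe]\label{thm}
Let Assumptions~\ref{as:set} and~\ref{as:step} hold, and let $\bar\x\in C$ be an accumulation point of the iterates of either algorithm.
\begin{enumerate}
\item Subsequential convergence: $\zero\in\hat\partial\Psi(\bar\x)$ and $E_*=\Psi(\bar\x)$. In particular, $\bar\x$ is stationary.
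\item Global convergence: Suppose that $\nabla f$ is Lipschitz near $\bar\x$, and that the Kurdyka--\L{}ojasiewicz property holds for $\Psi$ at $\bar\x$ or for $\Phi_M$ at $(\bar\x,\bar\x)$.
Then $\sum_k\|\x^{k+1}-\x^k\|<\infty$ and $\x^k\to\bar\x$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Pass to the limit in~\eqref{key} along a subsequence converging to $\bar\x$.
Together with $\Psi(\x^k)\le E_k$ and lower semicontinuity, this gives, for $\u\in B$,
\[
\Psi(\bar\x)\le E_*\le\Psi(\u)-D_f(\u,\bar\x)+A\|\u-\bar\x\|^2=\Psi(\u)+o(\|\u-\bar\x\|).
\]
Hence $\zero\in\hat\partial\Psi(\bar\x)$, and the choice $\u=\bar\x$ gives $E_*=\Psi(\bar\x)$.

(ii) We need~\eqref{kl} only for regular subgradients of $\Psi$.
Either hypothesis provides this: since $\Phi_M(\x,\y)\ge\Psi(\x)$ with equality for $\x=\y$, every $\bm\xi\in\hat\partial\Psi(\u)$ with $\u\in C$ gives $(\bm\xi,\zero)\in\hat\partial\Phi_M(\u,\u)$.

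Normalize $\Psi(\bar\x)=0$, so that $E_k\downarrow0$.
Choose $B$ so small that~\eqref{kl} applies on $B$ and $\nabla f$ is Lipschitz on $B$.
After enlarging $A$, we may delete $D_f$ from~\eqref{key}.
Consider any $k$ with $\|\x^k-\bar\x\|\le\delta$ and $\Delta_k>0$, so large that~\eqref{key} holds, $E_k<\eta$, and $\Delta_k<\delta^2$.
Let $\u$ minimize $\Psi+2A\|\cdot-\x^k\|^2$ over the compact set $B$.
Then
\[
\Psi(\u)+2A\|\u-\x^k\|^2\le\Psi(\x^k)\le E_k\le\Psi(\u)+A\|\u-\x^k\|^2+A\Delta_k,
\]
and therefore
\[
\|\u-\x^k\|\le\sqrt{\Delta_k},\qquad E_k-2A\Delta_k\le\Psi(\u)\le E_k .
\]
In particular, $\u$ is interior to $B$, so $4A(\x^k-\u)\in\hat\partial\Psi(\u)$.

If $4A\Delta_k<E_k$, then $\Psi(\u)>E_k/2$, and~\eqref{kl} gives $1\le4A\psi'(E_k/2)\sqrt{\Delta_k}$ because $\psi'$ is nonincreasing.
Otherwise $1\le\sqrt{4A/E_k}\,\sqrt{\Delta_k}$.
In both cases $1\le\chi'(E_k)\sqrt{\Delta_k}$ for the concave function $\chi(s):=8A\psi(s/2)+4\sqrt{As}$.
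With $\kappa:=\sqrt{2/(c\sigma)}$, we obtain from~\eqref{descent}
\begin{align}
\|\x^{k+1}-\x^k\|\le\kappa\sqrt{\Delta_k}\le\kappa\chi'(E_k)\Delta_k\le\kappa\chi(E_k)-\kappa\chi(E_{k+1}).\label{telescope}
\end{align}
The inequality between the outer terms also holds when $\Delta_k=0$.

Since $\bar\x$ is an accumulation point, $\|\x^k-\bar\x\|+\kappa\chi(E_k)\le\delta$ for arbitrarily large $k$.
By~\eqref{telescope}, this inequality passes from $k$ to $k+1$.
So the step bound holds for all large $k$, and summing it gives finite length.
The limit must be $\bar\x$.
\end{proof}

\begin{remark}
In~\cite{TTI}, $\Psi$ is also level-bounded, so accumulation points exist because $\Psi(\x^k)\le E_1$.
They all lie in $C$ when $\dom\Psi\subset C$, for example when $C=\R^d$.
Theorem~\ref{thm} thus gives every conclusion of~\cite[Theorems 3.4 and 3.7]{TTI} under (a)--(c).
It needs only one accumulation point in $C$ for finite length, and it dispenses with the second-order condition~\cite[Assumption 3.6]{TTI}.
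It also shows that the Kurdyka--\L{}ojasiewicz property of $\Psi$ itself suffices for MMBPGe.
\end{remark}

\section{MMBPG and MMBPGe for KL-NMF}\label{sec:nmf}
Let $\Z=(\W,\H)$, and let $C$ be the set of pairs with positive entries.
Up to a constant, the loss is
\[
f(\Z)=\sum_{i,j}\bigl((\W\H)_{ij}-X_{ij}\log(\W\H)_{ij}\bigr),
\]
extended to $\cl C$ by lower semicontinuity.
Let $g$ be $\gamma_1\|\W\|_1+\gamma_2\|\H\|_1$ or $\gamma_1\|\W\|_F^2+\gamma_2\|\H\|_F^2$, with $\gamma_1,\gamma_2>0$.
As in~\cite{TTI}, $\phi$ is the sum of $z^2/2-\log z$ over the entries $z$ of $\Z$, and
\[
\hat f_k(\Z)=\sum_{i,l,j}\Bigl(W_{il}H_{lj}-X_{ij}\alpha^k_{ilj}\log\frac{W_{il}H_{lj}}{\alpha^k_{ilj}}\Bigr),
\qquad\alpha^k_{ilj}=\frac{W^k_{il}H^k_{lj}}{(\W^k\H^k)_{ij}}.
\]
Jensen's inequality gives $f\le\hat f_k$ with equality at $\Z^k$, so the gradients agree there as well.
The second derivative of $\hat f_k$ in a direction $(\bm U,\bm V)$ is
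\[
\sum_{i,l,j}\Bigl(2U_{il}V_{lj}+X_{ij}\alpha^k_{ilj}\bigl(U_{il}^2/W_{il}^2+V_{lj}^2/H_{lj}^2\bigr)\Bigr).
\]
Since $|2U_{il}V_{lj}|\le U_{il}^2+V_{lj}^2$, the pair $(\hat f_k,\phi)$ is $L_k$-smad whenever $L_k$ is at least $m$, $n$, and all the sums $\sum_jX_{ij}\alpha^k_{ilj}$ and $\sum_iX_{ij}\alpha^k_{ilj}$.
The iterates lie in $C$ because $\phi=+\infty$ on its boundary.
Thus Assumption~\ref{as:set} holds.

\begin{corollary}\label{cor}
Under Assumption~\ref{as:step}, the iterates $\Z^k$ of either algorithm are bounded, and the following hold.
\begin{enumerate}
\item If some accumulation point has only positive entries, the iterates have finite length and converge to a Karush--Kuhn--Tucker (KKT) point.
\item If the constraints $\W,\H\ge\epsilon$ with $\epsilon>0$ are included in $g$, as in~\cite{HG}, the iterates always have finite length and converge to a KKT point of the constrained problem.
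\item If the iterates converge, their limit is a KKT point, even if it has zero entries.
\end{enumerate}
\end{corollary}
\begin{proof}
Boundedness follows from $\Psi(\Z^k)\le E_1$, since $f$ is bounded below and $g$ is coercive.
On $C$, the function $\Psi$ is analytic apart from the polyhedral constraint in (ii).
Hence Theorem~\ref{thm} gives (i) and (ii).

For (iii), let $\Z^k\to\bar\Z$.
Then $f(\bar\Z)<\infty$, so the formula for $f$ is smooth near $\bar\Z$. We regard $g$ as a polynomial on $\cl C$.
By the proof of Lemma~\ref{lem}, a Bregman distance between $\Z^k$ and $\Z^{k+1}$ tends to zero.
It dominates $\tau-1-\log\tau$ for each entrywise ratio $\tau$.
Hence the entrywise ratios of $\Z^{k+1}$ to $\Z^k$ tend to $1$, and so do those of the extrapolated point $\Y^k$ to $\Z^k$.
The formula
\[
\frac{\partial\hat f_k(\Z)}{\partial W_{il}}=\sum_jH_{lj}-\frac{W^k_{il}}{W_{il}}\sum_j\frac{X_{ij}H^k_{lj}}{(\W^k\H^k)_{ij}}
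\]
and its analogue for $\H$ now give $\bm G^k:=\nabla\hat f_k(\Y^k)+\nabla g(\Z^{k+1})\to\bm G:=\nabla(f+g)(\bar\Z)$.

Next, $\Y^k=\Z^k$ for infinitely many $k$.
Otherwise $\beta_k\to1$, and Taylor's formula with the above ratios gives $D_\phi(\Z^k,\Y^k)/D_\phi(\Z^{k-1},\Z^k)\to1$.
This contradicts~\eqref{restart}, since Assumption~\ref{as:step} forces $\rho<1$.

In any fixed entry, the update reads $(z^{k+1}-1/z^{k+1})-(y^k-1/y^k)=-\lambda_kG^k$.
If $\bar z>0$, then $G=0$ because $\lambda_k\ge1/b$.
If $G<0$, then $z^{k+1}>y^k$ for all large $k$.
Starting from a large index with $y^k=z^k$, induction shows that $z^k$ increases.
Then $\bar z>0$, which contradicts $G<0$.
Hence $G\ge0$ and $\bar zG=0$ in every entry.
\end{proof}

Corollary~\ref{cor} is weaker than~\cite[Corollary 4.4]{TTI}, which claims finite length without excluding the boundary.
That claim is derived there from the general theorems, which fail at the boundary by Example~\ref{ex:boundary}.

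\section{Counterexamples}\label{sec:ex}
Each example satisfies all printed hypotheses of~\cite[Theorem 3.4]{TTI}.
In particular, $0<\lambda_kL_k<1$, $\nabla\hat f_k$ is Lipschitz, $\phi+\lambda g$ is supercoercive, and $\Psi$ is a level-bounded Kurdyka--\L{}ojasiewicz function.
Each violates only one of the restored conditions.
Except in Example~\ref{ex:boundary}, $C$ is the whole space and $\phi=\frac12\|\cdot\|^2$.

\subsection{Step-Sizes}
\begin{example}[No bound $b$]
Let $f=\hat f_k=x^2/2$, $g=0$, $L_k=1$, $\lambda_k=(k+2)^{-2}$, and $x^0=1$.
Then $x^k\to\prod_{j\ge2}(1-j^{-2})=1/2$, which is not stationary.
\end{example}

\begin{example}[No margin $c$]
Write $\x=(s,t)$.
Let $f=\hat f_k=s^2/2$, $L_k=1$, and $\mu_k=1+e^{-k^2}$.
Let $g=t^2+st^3\cos\log t$ on $\{-1,1\}\times[0,1/4]$, with value $0$ at $t=0$, and let $g=+\infty$ elsewhere.
Then $|\partial_tg-2t|\le4t^2\le t$ and $\Psi-\frac12\le2t^2$.
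So the only stationary points are $(\pm1,0)$, where~\eqref{kl} holds with a multiple of the square root.

Start at $(1,1/4)$.
Minimizing in $t$ gives $0<t_{k+1}<t_k$ and $\partial_tg(\x^{k+1})=\mu_k(t_k-t_{k+1})$.
Hence $t_k\to0$ and $t_{k+1}/t_k\to1/3$.
Comparing $\x^{k+1}$ with $(-s_{k+1},t_{k+1})$ in $Q_k$ gives
\[
s_{k+1}\cos\log t_{k+1}\le e^{-k^2}t_{k+1}^{-3}\to0 .
\]
The decrements of $\log t_k$ tend to $\log3<2\pi/3$.
Thus $\cos\log t_k$ is infinitely often at least $1/2$ and infinitely often at most $-1/2$.
Consequently $s_k$ changes sign infinitely often, and the iterates do not converge.
\end{example}

\subsection{Boundary Accumulation Points}
Bolte and Pauwels~\cite{BP} constructed nonconvergent Bregman iterates for a linear objective.
Here is an explicit instance of this phenomenon with a strongly convex kernel.

\begin{example}\label{ex:boundary}
Let $C=(0,\infty)\times\R$, and put $\vartheta:=t+\log s$ for $(s,t)\in C$.
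Define
\[
\phi(s,t)=-4\log s+\tfrac12s^2+\tfrac32t^2+\sin\vartheta
\]
on $C$, and $\phi=+\infty$ elsewhere.
Its second derivative in the direction $(sp,q)$ is
\begin{align}
(4+s^2-\cos\vartheta)p^2+3q^2-(p+q)^2\sin\vartheta
\in\bigl[(1+s^2)p^2+q^2,\ (7+s^2)p^2+5q^2\bigr],\label{hess}
\end{align}
so $\phi$ is $1$-strongly convex.
Let $f=\hat f_k=s$, let $g$ be the indicator function of $[0,1]\times[-1,1]$, and take $L_k=1/2$ and $\lambda_k=1$.

At $\x^0=(e^{-\pi/2},0)$ we have $\nabla\phi(\x^0)=(-\ell,0)$ with $\ell>5$.
Without the box constraint, the iterates satisfy $\nabla\phi(\x^k)=(-\ell-k,0)$, that is,
\[
3t_k=-\cos\vartheta_k,\qquad(k+\ell)s_k=4+3t_k-s_k^2 .
\]
Hence $|t_k|\le1/3$, $s_k<1$, and $2\le(k+\ell)s_k\le5$, so the box is indeed inactive.
If $t_k$ converged, so would $\vartheta_k+\log k$, and then $\cos\vartheta_k=-3t_k$ could not converge.
Thus the iterates do not converge.

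MMBPGe with $M=1/2$ and small $\rho$ generates the same sequence.
Indeed, every nonzero trial value of $\beta_k$ exceeds $1/5$.
For a trial point in $C$, \eqref{hess} and the bounds on $s_k$ give $D_\phi(\x^k,\y^k)\ge c_0\beta_k^2D_\phi(\x^{k-1},\x^k)$ with an absolute constant $c_0>0$.
So all nonzero extrapolations are rejected if $\rho<c_0/25$.
Since $g$ is convex and polyhedral and $\phi$ is analytic on $C$, the additional hypotheses of~\cite[Theorem 3.7]{TTI} hold too.

Stationarity can also fail.
Redefine $f(0,t):=-e^t$, which preserves lower semicontinuity and the iterates.
All subgradients of $\Psi$ at nonminimizers have norm at least $1/e$, so the Kurdyka--\L{}ojasiewicz property persists.
Every accumulation point $(0,t)$ has $\partial\Psi(0,t)=\R\times\{-e^t\}$ and is not stationary.
\end{example}

\subsection{Non-Lipschitz Gradients}
The last example uses a spiral, as do the classical examples of nonconvergent gradient flows~\cite{AMA}.

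\begin{example}
Write $\x=(z,t)\in\mathbb C\times\R\cong\R^3$.
Let $f=-2|t|^{5/4}$, which is concave and $\mathcal C^1$, and let $\hat f_k$ be its tangent plane at $\x^k$.
Take $L_k=1/2$ and $\lambda_k=1$.
For integers $j\ge2$, put
\[
z_j=(1+j^{-1/4})e^{\mathrm i\log j},\qquad
S_j=\{(z_j,t)\mid j^{-2}\le(-1)^jt\le j^{-4/5}\},\qquad
\p_j=(z_j,(-1)^jj^{-2}).
\]
Let $g=1/j+|t|^{5/4}$ on $S_j$, $g=0$ on the circle $\{|z|=1,\ t=0\}$, and $g=+\infty$ elsewhere.
Then $g$ is continuous on its compact domain, and $\Psi=1/j-|t|^{5/4}\ge0$ on $S_j$.
At a point of $S_j$ with $\Psi>0$, every subgradient has norm at least $\frac54|t|^{1/4}\ge j^{-1/2}\ge\sqrt\Psi$.
Hence $\Psi$ is a Kurdyka--\L{}ojasiewicz function.

We claim that the step from $\p_k$ leads to $\p_{k+1}$ for all large $k$.
On $S_j$, the subproblem objective equals $J(j)+q(t)$ up to a constant, where
\[
J(j)=\frac1j+\frac12|z_j-z_k|^2,\qquad
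q(t)=|t|^{5/4}-\frac52(-1)^kk^{-1/2}t+\frac12\bigl(t-(-1)^kk^{-2}\bigr)^2 .
\]
On the circle, the same formula holds with $(1/j,z_j)$ replaced by $(0,z)$.
We have $q\ge-8k^{-5/2}$ everywhere.
On $S_{k+1}$, $q$ is uniquely minimized at $\p_{k+1}$, with value $O(k^{-5/2})$.
Thus any minimizer satisfies
\[
J\le J(k+1)+O(k^{-5/2})=\frac1k-\frac{1+o(1)}{2k^2}.
\]
In particular $|z-z_k|\le\sqrt{2/k}=o(k^{-1/4})$, which excludes the circle and forces $j/k\to1$.
Writing $j=k+h$, we then have
\[
k^2\bigl(J(j)-1/k\bigr)=(1+o(1))h^2/2-(1+o(1))h .
\]
For an integer $h$, this is at most $-\frac12+o(1)$ only if $h=1$, which proves the claim.
Started at $\p_k$ with $k$ large, the iterates wind around the circle forever and do not converge.
\end{example}

\section{Conclusions}\label{sec:con}
Inequality~\eqref{key} gives stationarity and finite length for MMBPG and MMBPGe in one argument, with no appeal to an abstract convergence theorem.
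For MMBPG, none of the conditions (a)--(c) can be dropped.
For MMBPGe, (b) cannot be dropped and the bound $b$ is automatic; we do not know whether the margin $c$ or condition (c) is needed.
For KL-NMF, we have not proved convergence when every accumulation point lies on the boundary.
The boundary theory of Chen \textit{et al.}~\cite{CFS} does not settle this case either, since its scaled Kurdyka--\L{}ojasiewicz property can fail for logarithmic kernels~\cite[Example 2]{CFS}.

\begin{thebibliography}{99}
\small
\bibitem{AMA} Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. \textbf{16}, 531--547 (2005)
\bibitem{ABS} Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods. Math. Program. \textbf{137}, 91--129 (2013)
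\bibitem{BDL} Bolte, J., Daniilidis, A., Lewis, A.: The \L{}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. \textbf{17}, 1205--1223 (2007)
\bibitem{BP} Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999
\bibitem{BSTV} Bolte, J., Sabach, S., Teboulle, M., Vaisbourd, Y.: First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. SIAM J. Optim. \textbf{28}, 2131--2151 (2018)
\bibitem{BOPR} Bonettini, S., Ochs, P., Prato, M., Rebegoldi, S.: An abstract convergence framework with application to inertial inexact forward--backward methods. arXiv:2302.07545
\bibitem{CT} Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. \textbf{3}, 538--543 (1993)
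\bibitem{CFS} Chen, H., Fan, J., So, A.M.-C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536
\bibitem{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. arXiv:1610.03446
\bibitem{HG} Hien, L.T.K., Gillis, N.: Algorithms for nonnegative matrix factorization with the Kullback--Leibler divergence. arXiv:2010.01935
\bibitem{LS} Lee, D.D., Seung, H.S.: Algorithms for non-negative matrix factorization. Adv. Neural Inf. Process. Syst. \textbf{13} (2000)
\bibitem{LT} Lewis, A.S., Tian, T.: The complexity of first-order optimization methods from a metric perspective. arXiv:2305.03208
\bibitem{LP} Li, G., Pong, T.K.: Calculus of the exponent of Kurdyka--\L{}ojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. \textbf{18}, 1199--1232 (2018)
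\bibitem{MO} Mukkamala, M.C., Ochs, P.: Variable Bregman proximal gradient algorithms and applications. arXiv:2612.40860
\bibitem{TFT} Takahashi, S., Fukuda, M., Tanaka, M.: New Bregman proximal type algorithms for solving DC optimization problems. Comput. Optim. Appl. \textbf{83}, 893--931 (2022)
\bibitem{TTI} Takahashi, S., Tanaka, M., Ikeda, S.: Majorization-minimization Bregman proximal gradient algorithms for NMF with the Kullback--Leibler divergence. arXiv:2405.11185. Numbering follows the revised version, whose Section 3 treats the general problem
\bibitem{XLP} Xu, J., Li, G., Pong, T.K.: Kurdyka--\L{}ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263
\bibitem{Zhang} Zhang, X., Barrio, R., Mart\'{\i}nez, M.A., Jiang, H., Cheng, L.: Bregman proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. arXiv:1904.11295
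\end{thebibliography}
\end{document}
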